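# Sharp convergence orders of a linearly implicit difference scheme for Riesz fractional nonlinear Schrödinger equations on a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-level linearly implicit scheme with fractional centered differences is commonly treated as second order. We determine its actual order for the cubic Riesz fractional Schrödinger equation on a cube with zero exterior values. The results hold for $1<\alpha<2$, in every dimension, without a mesh-ratio condition, and on compact time intervals on which the solution exists in a mixed Sobolev space. Suppose that the initial value is smooth and compactly supported, and that its Riesz derivative does not vanish identically on the boundary; the last condition holds for all nonzero nonnegative data. Then the discrete $L^2$ error is asymptotically bounded above and below by multiples of $h+\Delta t^{(2\alpha+1)/(3\alpha)}$. Replacing the mesh size $1/(M+1)$ by $1/(M+\alpha/2)$ and rescaling the nodal values removes the first-order term and leaves the Toeplitz structure unchanged. The exact order then becomes $h^{(2\alpha+1)/(\alpha+2)}+\Delta t^{(2\alpha+1)/(3\alpha)}$. For solutions that are $C^3$ in time, such as standing waves, the modified scheme has error $O(h^2+\Delta t^2)$, with no further assumption on spatial smoothness.

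## 1 Introduction

Fractional Schrödinger equations are usually computed on a bounded domain, with the solution set to zero outside it. In this paper we consider the resulting Riesz fractional nonlinear Schrödinger equation (RFNSE)

$$
\imath u_t=\mathcal Au-\rho|u|^2u\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ outside }\Omega,\qquad u(0)=u_0. \tag{1.1}
$$

Here $\mathcal A=\sum_{j=1}^d(-\partial_{x_j}^2)^{\alpha/2}$, $1<\alpha<2$ and $\rho\in\mathbb R$. The attractive case is $\rho>0$. Other cubes reduce to $\Omega$ by scaling.

A standard discretization combines fractional centered differences [4] with a three-level linearly implicit conservative time stepping [12, 19]. Every step is a $d$-level Toeplitz-plus-diagonal system $(D_d-T_d+\imath I)\mathbf u=\mathbf b$. Chen, Yang and Zhang [5] gave a sine-transform-based preconditioner for these systems and solved them on very fine grids. They confined themselves to $d\le2$, for lack of a stable conservative scheme in three dimensions. The value of such fine grids depends on the order of the scheme, which is the subject here.

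Error bounds $O(h^2+\Delta t^2)$ are known for this scheme in one dimension [19] and in two [12], and for a Crank–Nicolson scheme [20]. Recently Ding and Wang [6] obtained them without a mesh-ratio condition for a relaxation scheme, including $d=3$ when $\alpha>3/2$. These results are conditional on smoothness of the exact solution. For (1.1), the second-order truncation estimate requires that the *zero extension* of $u$ be smooth on $\mathbb R^d$. However, solutions of fractional Dirichlet problems typically behave like $\operatorname{dist}(x,\partial\Omega)^{\alpha/2}$ [10, 17]. The resulting loss of accuracy is familiar for stationary problems, where extrapolation has been used as a remedy [11]. We know of no earlier determination of the order for (1.1).

We compare the standard scheme with the same scheme on a shifted grid. Put

$$
\beta=\frac{2\alpha+1}{\alpha+2}\in\Big(1,\frac54\Big),\qquad \gamma=\frac{2\alpha+1}{3\alpha}\in\Big(\frac56,1\Big).
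$$

For $u_0\in C_c^\infty(\Omega)$, the function $\mathcal Au_0$ is smooth on $\overline\Omega$, and we consider the condition

$$
\mathcal Au_0\not\equiv0\quad\text{on }\partial\Omega. \tag{1.2}
$$

On the face $x_1=0$, $\mathcal Au_0$ is a negative multiple of $\int_0^1u_0(y,x')y^{-1-\alpha}dy$. So (1.2) holds for every nonzero $u_0\ge0$, and fails only on a proper linear subspace.

Let the solution exist on $[0,\mathbf t]$ in the space $X$ of Section 2. As $h,\Delta t\to0$, the largest discrete $L^2$ error over this interval behaves as follows.

| Assumption | Standard grid | Shifted grid |
|---|---|---|
| $u_0\in C_c^\infty(\Omega)$ with (1.2) | $\asymp h+\Delta t^\gamma$ | $\asymp h^\beta+\Delta t^\gamma$ |
| $u\in C^3([0,\mathbf t];X)$ | $O(h+\Delta t^2)$ | $O(h^2+\Delta t^2)$ |

Here $\asymp$ denotes a two-sided bound. The term $h$ in the second row is attained by small standing waves. For the data of the first row we also prove that the usual smoothness assumption is false. The upper bounds include stability in the maximum norm for every $d$ and every $\alpha\in(1,2)$, which covers the three-dimensional case left aside in [5].

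The main tool is a second-order consistency estimate that holds for singular solutions (Theorem 3.1). Several ingredients have precedents.

- Lemma 3.1 is a one-dimensional case of known regularity theory [10].
- Lemma 3.3 is a discrete counterpart of Dyda's formulas [7], and is related to the Duduchava–Roch formula [2].
- Moving a boundary to cancel a leading error is an established device for stopped diffusions [9].
- Fractional rates obtained by smoothing go back to [3].
- The multiplier in Section 5 is that of the fractional Pohozaev identity [18], which Biccari [1] applied to the linear Schrödinger equation.

Section 2 describes the two schemes. Section 3 studies the Toeplitz matrix in one dimension. The upper and lower bounds are proved in Sections 4 and 5, and Section 6 contains concluding remarks.

## 2 The discrete linear systems

Throughout,

$$
s=\frac\alpha2,\qquad \nu=\frac1{2\alpha},\qquad \theta=1+\nu,\qquad \delta(x)=x(1-x),\qquad F(v)=|v|^2v.
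$$

Thus $\nu<\frac12<s<1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Positive constants $c,C$ may depend on $\alpha,d,\rho,\mathbf t$ and $u$, but not on the step sizes.

### 2.1 The truncated problem

For $r\ge0$, let $\widetilde H^r$ consist of the functions in $H^r(\mathbb R)$ supported in $[0,1]$. These spaces form a complex interpolation scale and equal $H_0^r(0,1)$ for integer $r$. The dual of $\widetilde H^r$ is the space $H^{-r}(0,1)$ of restrictions [15].

Let $\Lambda$ be the Fourier multiplier $|\xi|^\alpha$ on $\mathbb R$. Let $A$ be the positive definite operator on $L^2(0,1)$ associated with the form $\langle\Lambda v,v\rangle$ on $\widetilde H^s$. Then $\mathcal A=\sum_jA_j$, where $A_j$ acts in the variable $x_j$.

Let $X$ be the Hilbert tensor product of $d$ copies of $H_0^1(0,1)$. By Lemma 3.1 below, it can be normed by

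$$
\|v\|_X=\|A_1^{1/\alpha}\cdots A_d^{1/\alpha}v\|\asymp\|\partial_1\cdots\partial_dv\|.
$$

The Leibniz rule and the one-dimensional bound $\sup|v|\le\|v'\|$ show that $X$ is an algebra of continuous functions. The group $e^{-\imath t\mathcal A}$ is unitary on $X$. Hence every $u_0\in X$ gives a unique maximal mild solution of (1.1).

We always assume $u\in C([0,\mathbf t];X)$. The solution then extends to a slightly larger interval at both ends.

### 2.2 The two grids

Let $T_0=[c_{j-k}]_{j,k=1}^M$, where

$$
c_k=\frac{(-1)^k\Gamma(\alpha+1)}{\Gamma(s-k+1)\Gamma(s+k+1)},\qquad \sum_kc_ke^{\imath k\xi}=|2\sin(\xi/2)|^\alpha .
$$

The *standard grid* and the *shifted grid* are, for $1\le j\le M$,

$$
h_0=\frac1{M+1},\quad x_j^0=jh_0,\qquad\text{and}\qquad h=\frac1{M+s},\quad x_j=\Big(j-\frac{1-s}2\Big)h.
$$

They are related by

$$
x_j^0-\tfrac12=\kappa\,(x_j-\tfrac12),\qquad \kappa=h_0/h=1-(1-s)h_0. \tag{2.1}
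$$

Let $R^0$ and $R$ denote sampling on these grids. Bold letters denote $d$-fold tensor powers, and $\langle y,z\rangle_h=h^d\sum y\bar z$. Put $A_h=h^{-\alpha}T_0$ and $\mathcal A_h=\sum_jA_{h,j}$.

For a real symmetric matrix $\mathcal H$, with $t_n=n\Delta t$ and $\hat u^n=(u^{n+1}+u^{n-1})/2$, the scheme is

$$
\imath\frac{u^{n+1}-u^{n-1}}{2\Delta t}=(\mathcal H-\rho|u^n|^2)\hat u^n,\qquad
\imath\frac{u^1-u^0}{\Delta t}=(\mathcal H-\rho|u^0|^2)\frac{u^1+u^0}2. \tag{2.2}
$$

We use a linearized Crank–Nicolson starting step. Every step is uniquely solvable, since its matrix is real symmetric plus a nonzero imaginary multiple of $I$.

The *standard scheme* has $\mathcal H=\kappa^{-\alpha}\mathcal A_h$ and $u^0=\mathbf R^0u_0$. Its error is

$$
E_{\rm std}=\max_{t_n\le\mathbf t}\|u^n-\mathbf R^0u(t_n)\|_h .
$$

For the shifted grid, define

$$
g(y)=\frac{\Gamma(y+\frac{1+s}2)}{y^s\,\Gamma(y+\frac{1-s}2)},\qquad m(x)=g\Big(\frac xh\Big)g\Big(\frac{1-x}h\Big).
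$$

Stirling's series gives $g=1+O(y^{-2})$ and $g'=O(y^{-3})$. Hence on $[x_1,x_M]$,

$$
m\asymp1,\qquad |m-1|\le Ch^2\delta^{-2},\qquad |m'|\le Ch^2\delta^{-3}. \tag{2.3}
$$

We also write $m$ for the diagonal matrix with entries $m(x_j)$, and set $P=mR$.

**Method 2.1 (The shifted scheme).** Run (2.2) with $\mathcal H=\mathcal A_h$ and $u^0=\mathbf Pu_0$. Return $\mathbf m^{-1}u^n$ as the approximation on the shifted grid.

Its error is $E_{\rm sh}=\max_{t_n\le\mathbf t}\|\mathbf m^{-1}u^n-\mathbf Ru(t_n)\|_h$. The linear systems are those of [5] with a different value of the scalar $\Delta t/h^\alpha$. The solver of [5] and the discrete conservation laws therefore apply unchanged.

## 3 The Toeplitz matrix on the shifted grid

In this section $d=1$. We first describe the exact solutions.

**Lemma 3.1.**

(i) $\operatorname{dom}A^{1/\alpha}=H_0^1(0,1)$, and $\|A^{1/\alpha}v\|\asymp\|v'\|$.

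(ii) If $v\in\operatorname{dom}A$ and $Av\in H^1(0,1)$, then $v=\delta^sp+w$, where $p$ is a polynomial of degree at most 3 and $w\in\widetilde H^{1+\alpha}$. Both depend linearly on $v$, and their norms are at most $C\|Av\|_{H^1}$.

*Proof.* Let $r\in\{1,1+\alpha\}$. Suppose that $v\in\widetilde H^s$ and that $\Lambda v$ restricts to an element of $H^{r-\alpha}(0,1)$.

Put $\Lambda_*=(1-\partial^2)^s$. The symbol of $\Lambda_*-\Lambda$ is $O((1+|\xi|)^{\alpha-2})$, so also $\Lambda_*v\in H^{r-\alpha}(0,1)$. Ellipticity gives $v\in H^r_{\rm loc}(0,1)$. Let $\chi$ be smooth, equal to 1 for $x\le\frac13$ and to 0 for $x\ge\frac23$. By pseudolocality, $\Lambda_*(\chi v)\in H^{r-\alpha}(\mathbb R_+)$.

Now factor $\Lambda_*=(1-\partial)^s(1+\partial)^s$. The operators $(1+\partial)^{\pm s}$ preserve support in $[0,\infty)$, and $(1-\partial)^{\pm s}$ act on restrictions to $\mathbb R_+$. So $y=(1+\partial)^s(\chi v)\in L^2$ vanishes for $x<0$ and belongs to $H^{r-s}(\mathbb R_+)$.

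If $r=1$, then $r-s<\frac12$, so $y\in H^{1-s}(\mathbb R)$ and $\chi v\in H^1(\mathbb R)$. The other endpoint is treated in the same way. Thus $\Lambda:H_0^1\to(\widetilde H^{\alpha-1})'$ is an isomorphism. Since $0<\alpha-1<s$, interpolation gives $\widetilde H^{\alpha-1}=\operatorname{dom}A^{1-1/\alpha}$. This proves (i).

If $r=1+\alpha$, then $\frac32<r-s<2$. Hence $y$ is $(a+bx)e^{-x}1_{x>0}$ plus an element of $H^{1+s}(\mathbb R)$ supported in $[0,\infty)$. The operator $(1+\partial)^{-s}$ maps $x_+^ke^{-x}$ to a multiple of $x_+^{k+s}e^{-x}$, and $x_+^{s+2}\in H^{1+\alpha}_{\rm loc}$. Choosing $p$ to match the two singular coefficients at each endpoint proves (ii). $\square$

Let $a_h(\xi)=|2\sin(h\xi/2)|/h$, and let $\Lambda_h$ be the multiplier $a_h^\alpha$. For $z\in\mathbb C^M$ and $t\ge0$, put

$$
\hat z(\xi)=h\sum_jz_je^{-\imath x_j\xi},\qquad |z|_t^2=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}a_h^{2t}|\hat z|^2d\xi .
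$$

Then $|z|_s=\|A_h^{1/2}z\|_h$, and $|z|_1$ is the norm of the difference quotient of the zero extension of $z$. Let $|\cdot|_{-1}$ be the dual norm of $|\cdot|_1$ on $\mathbb C^M$. The Cauchy–Schwarz and discrete Hardy inequalities give

$$
|A_hy|_{-1}\le|y|_{\alpha-1},\qquad |y|_{-1}\le C\|\delta y\|_h. \tag{3.1}
$$

Suppose $\hat f=b\hat w\in L^1(\mathbb R)$. Then $\langle Rf,z\rangle_h=\frac1{2\pi}\int b\hat w\,\overline{\hat z}$, and $|\hat z|$ is periodic. With $\xi_l=\xi+2\pi l/h$ we obtain

$$
|\langle Rf,z\rangle_h|\le\sup_{0<|\xi|\le\pi/h}\Big(a_h(\xi)^{-2t}\sum_l\frac{|b(\xi_l)|^2}{|\xi_l|^{2r}}\Big)^{1/2}\|w\|_{H^r}\,|z|_t. \tag{3.2}
$$

The next lemma says that $T_0^{2/\alpha}$ is spectrally equivalent to $\operatorname{tridiag}(-1,2,-1)$. Taking the power $s$ gives the equivalence of $T_0$ with a $\tau$-matrix, a result of the type proved in [13]. We need the stronger form.

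**Lemma 3.2.** Uniformly in $M$, $\ c|z|_1\le\|A_h^{1/\alpha}z\|_h\le|z|_1$.

*Proof.* Put $\vartheta=1-1/\alpha<\frac12$. Interpolation between $t=0$ and $t=s$ gives $|y|_{\alpha-1}\le\|A_h^\vartheta y\|_h$. Hence $|\langle A_hz,y\rangle_h|\le|z|_1\|A_h^\vartheta y\|_h$, which is the upper bound.

The lower bound is invariant under a change of $h$, so in this proof we use the standard grid. Let $E:\mathbb C^M\to H_0^1$ be piecewise linear interpolation. The matrix $E^*E=\frac16\operatorname{tridiag}(1,4,1)$ is at least $\frac13I$ and commutes with the second difference. Therefore $U=(E^*E)^{-1}E^*$ is uniformly bounded from $L^2$ to $\|\cdot\|_h$ and from $H_0^1$ to $|\cdot|_1$. The upper bound, Lemma 3.1(i) and interpolation give $\|A_h^\vartheta UA^{-\vartheta}\|\le C$.

By duality, $v=A^{-1}U^*A_hz$ satisfies

$$
\|v'\|\le C\|A_h^{1/\alpha}z\|_h,\qquad E^*Av=A_hz.
$$

Put $y=Rv-z$. Then $A_hy=Rf$ with $\hat f=b\hat v$, where

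$$
0\le b=a_h^\alpha-a_h^2|\xi|^{\alpha-2}\le Ca_h^\alpha\min(1,h^2\xi^2).
$$

Taking $r=1$ and $t=s$ in (3.2) gives $|y|_s\le Ch^{1-s}\|v'\|$. Thus $|y|_1\le(2/h)^{1-s}|y|_s\le C\|v'\|$. Since $|Rv|_1\le\|v'\|$, the lemma follows. $\square$

The discrete counterpart of $\delta^s$ is

$$
\omega_j=m(x_j)\delta(x_j)^s=h^\alpha\,\frac{\Gamma(j+s)\,\Gamma(M+1-j+s)}{\Gamma(j)\,\Gamma(M+1-j)} .
$$

The following lemma is the reason for shifting the grid.

**Lemma 3.3.** For every polynomial $p$, the function $A(\delta^sp)$ is a polynomial, and

$$
A_h(\omega Rp)=RA(\delta^sp)+O(h^2)
$$

in the maximum norm.

*Proof.* For integers $l,n,q\ge0$ let

$$
\sigma_{n,l}=\sum_{i=0}^nc_{i-l}\frac{(s+q+1)_i}{i!}\,\frac{(s+1)_{n-i}}{(n-i)!},
$$

where $(a)_i$ is the rising factorial. From $c_{k+1}/c_k=(k-s)/(k+s+1)$ we get $c_{i-l}=c_l(-l-s)_i/(s+1-l)_i$. Euler's transformation, followed by the expansion of a terminating series about $t=1$ [8, (15.8.1), (15.8.7)], gives

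$$
\begin{aligned}
\sum_n\sigma_{n,l}t^n&=c_l(1-t)^{-s-1}\,{}_2F_1(-l-s,\,s+q+1;\,s+1-l;\,t)\\
&=c_l(1-t)^{-q-1}\,{}_2F_1(-l-q,\,\alpha+1;\,s+1-l;\,t)\\
&=c_q\sum_{r=0}^{l+q}\frac{(-l-q)_r(\alpha+1)_r}{(s+1-q)_r\,r!}(1-t)^{r-q-1}.
\end{aligned}
$$

The terms with $r>q$ are polynomials of degree less than $l$. So for $n\ge l$,

$$
\sigma_{n,l}=c_q\sum_{r=0}^q\frac{(-l-q)_r(\alpha+1)_r}{(s+1-q)_r\,r!}\binom{n+q-r}{q-r}.
$$

Take $n=M-1$. It follows that $A_h$ maps the vector $\big(\omega_j(j+s)_q\big)_j$ to a polynomial in $(j,M)$ of total degree at most $q$. Now $(x_j/h)^q$ is a fixed linear combination of the $(j+s)_r$ with $r\le q$. Substituting $j=x_j/h+\frac{1-s}2$ and $M=1/h-s$, we obtain

$$
A_h(\omega Rp)=R(B_0p+hB_1p)+O(h^2).
$$

Here $B_0$ and $B_1$ are linear maps on polynomials, independent of $h$, and $B_1$ strictly lowers the degree.

By (2.3) and the midpoint rule, $h\sum_j\omega_jp(x_j)=\int\delta^sp+O(h^{1+s})$ for every polynomial $p$. Hence for real polynomials $p_1,p_2$,

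$$
\langle A_h(\omega Rp_1),\omega Rp_2\rangle_h=\int\delta^s(B_0p_1)p_2+h\int\delta^s(B_1p_1)p_2+o(h).
$$

The left side is symmetric in $p_1,p_2$. So $B_1$ is symmetric for the weight $\delta^s$. On polynomials of bounded degree it is also nilpotent, and therefore $B_1=0$.

Finally, for $\varphi\in C_c^\infty(0,1)$ we have $A_hR\varphi=R\Lambda_h\varphi$, and $\Lambda_h\varphi\to\Lambda\varphi$ uniformly. Testing against $R\varphi$ shows that $B_0p=A(\delta^sp)$. $\square$

Let $S$ denote averaging over the cells $[x_j-\frac h2,x_j+\frac h2]$. These lie in $[\frac{sh}2,1-\frac{sh}2]$, so $\delta$ is comparable to $\delta(x_j)$ on each. Define

$$
Qv=\omega\,S(\delta^{-s}v).
$$

This operator is uniformly bounded on $L^2$. It is used only in the proofs.

**Lemma 3.4.**

(i) At every node, $|(Q-S)v|\le Ch^2S(\delta^{-2}|v|+\delta^{-1}|v'|)$.

(ii) For $v\in H_0^1$, any two of $Rv,R^0v,Sv,Qv,Pv,m^3Rv$ differ by at most $Ch\|v'\|$ in $\|\cdot\|_h$. Each has $|\cdot|_1\le C\|v'\|$. Moreover, $\|Q^*Qv-v\|\le Ch\|v'\|$.

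(iii) For $w\in H_0^2$, any two of $Rw,Qw,Pw,m^3Rw$ differ by at most $Ch^2\|w''\|$ in $\|\cdot\|_h$.

(iv) For $w\in\widetilde H^{1+\alpha}$, $\ |(Q-R)w|_{\alpha-1}\le Ch^2\|w\|_{H^{1+\alpha}}$.

*Proof.* On the $j$th cell, $\omega_j\delta^{-s}-1$ is $O(h/\delta)$ and has mean $O(h^2/\delta^2)$. Subtracting from $v$ its cell mean gives (i).

Part (ii) follows from (i), (2.1), (2.3), the cellwise Poincaré inequality, Hardy's inequality, and the bounds $|Rv|_1\le\|v'\|$ and $|z|_1\le2h^{-1}\|z\|_h$. For its last claim, note that $Q^*z$ equals $\omega_j\delta^{-s}z_j$ on the $j$th cell and vanishes outside the cells.

Next, $(Q-R)w=Rf$, where on $[x_1,x_M]$

$$
f(x)=(m-1)w+\frac{h^2}2\,m\,\delta^s\int_{-1/2}^{1/2}\big(\tfrac12-|y|\big)^2(\delta^{-s}w)''(x+hy)\,dy .
$$

For $w\in H_0^r$, Hardy's inequality gives $\|\delta^{i-r}w^{(i)}\|\le C\|w^{(r)}\|$ for $i\le r$. Taking $r=2$ and using (2.3) proves (iii).

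Taking $r=3$ gives

$$
\|f'\|_{L^2(x_1,x_M)}+\|R(f/\delta)\|_h\le Ch^2\|w'''\|.
$$

The second term controls the two boundary differences, so $|Rf|_1\le Ch^2\|w'''\|$. Interpolation between $r=2$ and $r=3$ proves (iv). $\square$

**Theorem 3.1.** If $v\in\operatorname{dom}A$ and $Av\in H^1(0,1)$, then

$$
|A_hQv-SAv|_{-1}+\|(P-Q)v\|_h\le Ch^2\|Av\|_{H^1}. \tag{3.3}
$$

For $f\in H_0^1$ we have $|(Q-S)f|_{-1}\le Ch^2\|f'\|$. Consequently,

$$
\|A_h^{-1/\alpha}(A_hQ-QA)A^{-1-1/\alpha}\|\le Ch^2. \tag{3.4}
$$

*Proof.* Write $v=\delta^sp+w$ as in Lemma 3.1. Since $p$ is cubic, $Q(\delta^sp)=\omega R(p+\frac{h^2}{24}p'')$. Lemma 3.3 therefore proves (3.3) for the part $\delta^sp$.

For the part $w$, Lemma 3.4(iii) bounds $(P-Q)w$. Moreover,

$$
A_hQw-SAw=A_h(Q-R)w+(R\Lambda_hw-S\Lambda w).
$$

The first term is bounded by (3.1) and Lemma 3.4(iv). The second is $Rf$ with $\hat f=b\hat w$, where

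$$
b=a_h^\alpha-\frac{\sin(h\xi/2)}{h\xi/2}|\xi|^\alpha,\qquad |b|\le Ca_h|\xi|^{\alpha-1}\min(1,h^2\xi^2).
$$

With $r=1+\alpha$ and $t=1$, the supremum in (3.2) is at most $Ch^2$. This proves (3.3).

The bound for $(Q-S)f$ follows from Lemma 3.4(i), (3.1) and Hardy's inequality. Lemma 3.2 gives $\|A_h^{-1/\alpha}y\|_h\le C|y|_{-1}$. Together with Lemma 3.1(i), this yields (3.4). $\square$

**Remark 3.1.** For the stationary problem $Av=f$ with any $f\in H^1(0,1)$, Theorem 3.1 gives
$\|m^{-1}A_h^{-1}Sf-Rv\|_h\le Ch^2\|f\|_{H^1}$.
This holds although $v$ need not have a bounded derivative.

## 4 Convergence

Let $X_h$ be the space of grid functions with the norm $\|A_{h,1}^{1/\alpha}\cdots A_{h,d}^{1/\alpha}z\|_h$. The matrix $\mathcal A_h$ is self-adjoint in $X_h$. By Lemma 3.2, this norm is equivalent to that of the mixed difference quotient. As for $X$, it follows that

$$
\|z\|_\infty\le C\|z\|_{X_h},\qquad \|yz\|_{X_h}\le C\|y\|_{X_h}\|z\|_{X_h}.
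$$

This is why no restriction on $d$ will be needed.

For $\lambda\ge1$ define

$$
Z_\lambda=(\mathcal A_h+\lambda)^{-1}(\mathcal A_h\mathbf Q-\mathbf Q\mathcal A),\qquad N(v)=F(\mathbf Qv)-\mathbf QF(v).
$$

Then

$$
\mathcal A_h(\mathbf Q-Z_\lambda)=\mathbf Q\mathcal A+\lambda Z_\lambda. \tag{4.1}
$$

**Lemma 4.1.** The operators $\mathbf R^0,\mathbf P,\mathbf Q:X\to X_h$ are uniformly bounded. For fixed $v\in X$, the differences between $\mathbf R^0v$, $\mathbf Pv$ and $\mathbf Qv$ tend to zero in $X_h$. Whenever the right sides are finite,

$$
\|(\mathbf R^0-\mathbf Q)v\|_h+\|(\mathbf P-\mathbf Q)v\|_h\le Ch\|v\|_X,\qquad \|\mathbf Q^*\mathbf Qv-v\|\le Ch\|\nabla v\|, \tag{4.2}
$$

$$
\|(\mathbf P-\mathbf Q)v\|_h+h\|(\mathbf P-\mathbf Q)v\|_{X_h}\le Ch^2\|\mathcal Av\|_X, \tag{4.3}
$$

$$
\|N(v)\|_h+h\|N(v)\|_{X_h}\le Ch^2\|\mathcal Av\|_X^3, \tag{4.4}
$$

$$
\|Z_\lambda v\|_h\le Ch^2\lambda^{2\nu-1}\|\nabla\mathcal Av\|,\qquad \|Z_\lambda v\|_{X_h}\le Ch^\alpha\|\mathcal Av\|_X. \tag{4.5}
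$$

Gradients here are taken of functions in $H_0^1(\Omega)$.

*Proof.* A difference of two tensor powers is a sum of $d$ tensor products, each with a difference in just one factor. In that factor we may use $|z|_1\le2h^{-1}\|z\|_h$. The boundedness, (4.2) and (4.3) thus follow from Lemma 3.4 and Theorem 3.1. The convergence in $X_h$ is clear for products of functions in $C_c^\infty(0,1)$, and follows in general by density.

For (4.4), view $v$ as a function of $x_j$ with values in the algebra $X^\circ$, which is the analogue of $X$ in the other variables. Normalize $\|\mathcal Av\|_X=1$. Lemma 3.1(ii), tensored with $X^\circ$, gives

$$
\|v\|_{X^\circ}\le C\delta^s,\qquad \|v'\|_{X^\circ}\le C\delta^{s-1},\qquad \|v''\|_{X^\circ}\le C\delta^{s-2}+\|w''\|_{X^\circ}.
$$

Hence $\|F(v)''\|_{X^\circ}\le C(\delta^{3s-2}+\|w''\|_{X^\circ})$. This is square integrable because $s>\frac12$. So $F(v)$ is bounded in $H_0^2(0,1;X^\circ)$ for each $j$. Now write

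$$
N(v)=\big(F(\mathbf Qv)-F(\mathbf Pv)\big)+(\mathbf m^3\mathbf R-\mathbf Q)F(v),
$$

and apply (4.3) and Lemma 3.4(iii).

For (4.5), note that $\mathcal A_h\mathbf Q-\mathbf Q\mathcal A$ is a sum of $d$ tensor products with one factor $A_hQ-QA$ and all other factors $Q$. Apply (3.4) together with

$$
\|(\mathcal A_h+\lambda)^{-1}A_{h,j}^{1/\alpha}\|\le\lambda^{2\nu-1},\qquad \|(\mathcal A_h+\lambda)^{-1}A_{h,j}^{2/\alpha}\|\le Ch^{\alpha-2}.\qquad\square
$$

Next we determine the regularity that smooth data actually provide. By Lemma 3.1, $\operatorname{dom}\mathcal A^{1/\alpha}=H_0^1(\Omega)$. Let $f\in C^\infty(\overline\Omega)$ and $\mu\ge1$. Cutting $f$ off at distance $\mu^{-1/\alpha}$ from the boundary gives

$$
f=f_1+f_2,\qquad \|f_1\|\le C\mu^{-\nu},\qquad \|\mathcal A^{1/\alpha}f_2\|\le C\mu^\nu. \tag{4.6}
$$

**Lemma 4.2.** Let $u_0\in C_c^\infty(\Omega)$. On a neighborhood of $[0,\mathbf t]$, both $u$ and $F(u)$ belong to $C^{1+\nu}(L^2)\cap C^{1-\nu}(X)$, and $u\in C(\operatorname{dom}\mathcal A)$.

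*Proof.* Let $\tau>0$ be small and $\mu=1/\tau$. Apply the splitting (4.6) to $f=A_ju_0$, in the variable $x_j$ only and with values in $X^\circ$. For $a>0$ we have $|e^{-\imath\tau a}-1|\le2(\tau a)^{1-1/\alpha}$ and $|e^{-\imath\tau a}-1|\le\tau a$. Therefore

$$
\|(e^{-\imath\tau A_j}-1)u_0\|_X\le C(\tau^{1-2\nu}\tau^\nu+\tau\,\tau^{-\nu})\le C\tau^{1-\nu}.
$$

Since $e^{-\imath\tau\mathcal A}=\prod_je^{-\imath\tau A_j}$, Duhamel's formula and Gronwall's lemma give

$$
\|u(t+\tau)-u(t)\|_X\le C\|u(\tau)-u_0\|_X\le C\tau^{1-\nu}.
$$

The difference quotients of $u$ in time solve real-linear equations whose coefficients converge uniformly to $F'(u)$. Their initial values converge in $L^2$, because $u_0\in\operatorname{dom}\mathcal A$. Hence $u\in C^1(L^2)\cap C(\operatorname{dom}\mathcal A)$, and $z=u_t$ is a mild solution of

$$
\imath z_t=\mathcal Az-\rho F'(u)z,\qquad z(0)\in C^\infty(\overline\Omega).
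$$

By (4.6) and $|e^{-\imath\tau a}-1|\le2(\tau a)^{1/\alpha}$, we have $\|z(\tau)-z(0)\|\le C\tau^\nu$. Gronwall's lemma gives

$$
\|z(t+\tau)-z(t)\|\le C\tau^\nu+C\sup_{t'}\|u(t'+\tau)-u(t')\|_\infty\le C\tau^\nu,
$$

since $\nu<1-\nu$. The claims for $F(u)$ follow from the algebra property and $\partial_tF(u)=F'(u)z$. $\square$

**Theorem 4.1.** Let $u\in C([0,\mathbf t];X)$ solve (1.1). Let $h$ and $\Delta t$ be sufficiently small, with no relation between them.

(a) If $u_0\in C_c^\infty(\Omega)$, then

$$
E_{\rm std}\le C(h+\Delta t^\gamma),\qquad E_{\rm sh}\le C(h^\beta+\Delta t^\gamma).
$$

(b) If $u\in C^3([0,\mathbf t];X)$, then

$$
E_{\rm std}\le C(h+\Delta t^2),\qquad E_{\rm sh}\le C(h^2+\Delta t^2).
$$

In both cases, both schemes satisfy $\max_n\|u^n\|_\infty\le C$.

*Proof.* *Step 1: stability.* Let $y^n$ be a sequence bounded in $X_h$. Let $r^n$ be its defect in (2.2), where $r^0$ belongs to the starting step, and put $e^n=u^n-y^n$. The difference of the nonlinear terms is

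$$
|u^n|^2\hat e^n+(|u^n|^2-|y^n|^2)\hat y^n.
$$

Let $\|\cdot\|_*$ denote either $\|\cdot\|_h$ or $\|\cdot\|_{X_h}$. The Cayley transform of $\mathcal H$ is unitary in both norms, and $(I+\imath\Delta t\mathcal H)^{-1}$ is a contraction. So, as long as $\|e^n\|_{X_h}\le1$,

$$
\|e^{n+1}\|_*\le\|e^{n-1}\|_*+C\Delta t\big(\|e^{n+1}\|_*+\|e^n\|_*+\|e^{n-1}\|_*+\|r^n\|_*\big).
$$

The same holds for the starting step, with $e^0$ in place of $e^{n-1}$. Induction and the discrete Gronwall lemma now give the following. If $\|e^0\|_{X_h}+\Delta t\sum_n\|r^n\|_{X_h}$ is sufficiently small, then $u^n$ is bounded in $X_h$, and

$$
\max_n\|e^n\|_h\le C\Big(\|e^0\|_h+\Delta t\sum_n\|r^n\|_h\Big). \tag{4.7}
$$

*Step 2: smoothing in time.* Assume (a), and choose

$$
\lambda=\min\big(\Delta t^{-2/3},\,h^{-2\alpha/(\alpha+2)}\big).
$$

Then

$$
\Delta t^2\lambda^3\le1,\qquad h^2\lambda^{1+4\nu}\le1,\qquad \lambda^{-\theta}\le h^\beta+\Delta t^\gamma. \tag{4.8}
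$$

Let $\varphi_\lambda$ be an even mollifier in time of width $1/\lambda$, and put $v=\varphi_\lambda*u$. Then

$$
\imath v_t-\mathcal Av+\rho F(v)=f,\qquad f=\rho\big(F(v)-\varphi_\lambda*F(u)\big).
$$

Lemma 4.2 and the identity $\mathcal Av=\imath v_t+\rho\varphi_\lambda*F(u)$ give, for $0\le i\le3$,

$$
\begin{gathered}
\|v-u\|+\|f\|\le C\lambda^{-\theta},\qquad \|v-u\|_X+\|f\|_X\le C\lambda^{\nu-1},\\
\|v_t\|+\|\mathcal Av\|\le C,\qquad \|v_{tt}\|+\|v_{ttt}\|+\|\mathcal Av_{tt}\|\le C\lambda^{3-\theta},\\
\|\partial_t^{i+1}v\|_X+\|\partial_t^i\mathcal Av\|_X\le C\lambda^{i+\nu}.
\end{gathered} \tag{4.9}
$$

By (4.5) and (4.8),

$$
\|Z_\lambda\partial_t^iv\|_h\le C\lambda^{i-1-\theta},\qquad \|Z_\lambda\partial_t^iv\|_{X_h}\le C\lambda^{i-1+\nu-s}. \tag{4.10}
$$

*Step 3: the defect.* Take $y=(\mathbf Q-Z_\lambda)v$, which is bounded in $X_h$. By (4.1),

$$
\imath y_t-\mathcal A_hy+\rho F(y)=\mathbf Qf+\rho N(v)-Z_\lambda(\imath v_t+\lambda v)+\rho\big(F(y)-F(\mathbf Qv)\big). \tag{4.11}
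$$

By (4.4) and (4.8),

$$
\|N(v)\|_h\le Ch^2\lambda^{3\nu}\le C\lambda^{-\theta},\qquad \|N(v)\|_{X_h}\le Ch\lambda^{3\nu}\le C\lambda^{\nu-1/2}.
$$

So the right side of (4.11) is $O(\lambda^{-\theta})$ in $\|\cdot\|_h$, and tends to zero in $X_h$.

Now set $y^n=y(t_n)$. Discretization in time adds a defect of at most

$$
C\Delta t^2\sup_t\big(\|y_{ttt}\|_*+\|\mathcal A_hy_{tt}\|_*+\|y_{tt}\|_*\big).
$$

By (4.1) and (4.8)–(4.10), this is $O(\lambda^{-\theta})$ in $\|\cdot\|_h$ and $O(\lambda^{\nu-1})$ in $X_h$.

The starting step has a further defect of at most $C\Delta t\sup\|y_t\|_*$. It contributes $O(\Delta t^2)$ to (4.7) and $o(1)$ to the smallness condition. For the standard scheme there is also the defect $(\kappa^{-\alpha}-1)\mathcal A_h\hat y^n$. It is $O(h)$ in $\|\cdot\|_h$ and $O(h\lambda^\nu)=o(1)$ in $X_h$.

*Step 4: conclusion.* Apply (4.2) to $u-\varphi_{1/h}*u$ and (4.3) to $\varphi_{1/h}*u$. This gives

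$$
\|(\mathbf P-\mathbf Q)u(t)\|_h\le Ch^{2-\nu}=o(h^\beta). \tag{4.12}
$$

We also have $\|(\mathbf R^0-\mathbf Q)u\|_h\le Ch$ and $\|\mathbf Qu-y\|_h\le C\lambda^{-\theta}$. Finally, $e^0\to0$ in $X_h$ by Lemma 4.1, (4.9) and (4.10). Thus (4.7) proves (a).

For (b), take $v=u$, $f=0$ and $\lambda=1$. The equation gives $\mathcal Au\in C^2([0,\mathbf t];X)$. By Lemma 4.1, the right side of (4.11) is $O(h^2)$ in $\|\cdot\|_h$ and $O(h)$ in $X_h$. The time discretization contributes $O(\Delta t^2)$ to both sums of Step 1, and the standard grid adds $O(h)$. Now use (4.7), with (4.3) in place of (4.12). $\square$

## 5 Lower bounds

We first show that (1.2) places a definite amount of mass at all high frequencies. For small $\tau=1/\lambda>0$, put

$$
w(t)=u(t+2\tau)-2u(t+\tau)+u(t),
$$

and let $G$ be the same difference of $\rho F(u)$. Then $\imath w_t=\mathcal Aw-G$. For $u_0\in C_c^\infty(\Omega)$, Lemma 4.2 gives

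$$
\|w\|+\|G\|\le C\tau^\theta,\qquad \|\nabla w\|\le C\tau^{1-\nu},\qquad \|w(t)-e^{-\imath t\mathcal A}w(0)\|\le Ct\tau^\theta. \tag{5.1}
$$

**Lemma 5.1.** Let $u_0\in C_c^\infty(\Omega)$ satisfy (1.2). There are $K>1$ and $c_*>0$ such that, for all small $\tau$,

$$
\|\Pi w(0)\|\ge c_*\tau^\theta,
$$

where $\Pi$ is the spectral projection of $\mathcal A$ for $(\lambda/K,\lambda]$.

*Proof.* Let $f=\mathcal Au_0$, and let $f_{\le\mu}$ and $f_{>\mu}$ be its spectral parts. By (4.6),

$$
\|f_{>\mu}\|\le C\mu^{-\nu},\qquad \|\nabla f_{\le\mu}\|\le C\mu^\nu .
$$

Consider the boundary strip of width $\mu^{-2\nu}$, with $\mu$ large. By (1.2), the $L^2$ norm of $f$ on this strip is at least $c\mu^{-\nu}$. For fixed $L>1$, the norms of $f_{>L\mu}$ and $f_{\le\mu/L}$ on the strip are at most $CL^{-\nu}\mu^{-\nu}$; for the latter we use Poincaré's inequality. Choose $L$ large, $K=L^2$ and $\lambda=L\mu$. Then $\|\Pi f\|\ge c\lambda^{-\nu}$, and so $\|\Pi u_0\|\ge c\tau^\theta$.

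Since $F(u_0)\in\operatorname{dom}\mathcal A$ and $F(u)$ is Lipschitz with values in $L^2$,

$$
u(t)=e^{-\imath t\mathcal A}u_0+\imath\rho tF(u_0)+O(t^2).
$$

Hence $w(0)=(e^{-\imath\tau\mathcal A}-1)^2u_0+O(\tau^2)$. On the range of $\Pi$ we have $|e^{-\imath\tau\mathcal A}-1|\ge1/(2K)$. As $\theta<2$, the lemma follows. $\square$

### 5.1 The first-order term

Let $\mathcal D=\sum_j(x_j-\frac12)\partial_j+\frac d2$, which is skew-symmetric on $H_0^1(\Omega)$. On $\operatorname{dom}\mathcal A$ define the continuous quadratic form

$$
\mathcal B(v)=\alpha\langle\mathcal Av,v\rangle-2\operatorname{Re}\langle\mathcal Av,\mathcal Dv\rangle .
$$

It is the boundary term of the Pohozaev identity [18], although we do not need that representation. By homogeneity of the symbol, $\mathcal B$ vanishes on $C_c^\infty(\Omega)$. By density, $\mathcal B(v)=0$ whenever the zero extension of $v$ lies in $H^\alpha(\mathbb R^d)$.

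**Theorem 5.1.**

(i) Assume (a) or (b) of Theorem 4.1. Suppose that $\mathcal B$ does not vanish identically on the linear span of $\{u(t):0\le t\le\mathbf t\}$. Then $E_{\rm std}\ge ch$ for all small $h$ and all $\Delta t\le h$.

(ii) This condition on $\mathcal B$ holds if $u_0\in C_c^\infty(\Omega)$ satisfies (1.2), however small $\mathbf t>0$ is. In particular, for such data there is no interval $[0,t_*]$ with $t_*>0$ throughout which the zero extension of $u(t)$ lies in $H^\alpha(\mathbb R^d)$.

*Proof.* (i) By continuity, there is $\varphi\in C_c^\infty(0,\mathbf t)$ such that $v=\int\varphi u\,dt$ has $\mathcal B(v)\ne0$. The equation gives

$$
f:=\mathcal Av=\int\big(-\imath\varphi'u+\rho\varphi F(u)\big)dt\in X.
$$

Put $v_h=\Delta t\sum_n\varphi(t_n)\hat u^n$. By (2.2) and summation by parts,

$$
\mathcal Hv_h=\Delta t\sum_n\Big(-\imath\frac{\varphi(t_{n+1})-\varphi(t_{n-1})}{2\Delta t}u^n+\rho\varphi(t_n)|u^n|^2\hat u^n\Big).
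$$

Replacing $u^n$ by $\mathbf R^0u(t_n)$ changes both sums by $O(E_{\rm std})$. The new sums are samples of quadratures for $v$ and $f$. The quadrature errors are $o(1)$ in $X$. They are $O(\Delta t^\theta)=o(h)$ in $L^2$, because $u$ and $F(u)$ belong to $C^\theta(L^2)$. Hence, by (4.2),

$$
\|v_h-\mathbf R^0v\|_h+\|\mathcal Hv_h-\mathbf R^0f\|_h\le CE_{\rm std}+o(h).
$$

By (4.1) and (4.5), the vector $z=(\mathbf Q-Z_1)v$ satisfies $z=\mathbf Qv+O(h^2)$ and $\mathcal A_hz=\mathbf Qf+O(h^2)$. The symmetry $\langle\mathcal Hv_h,z\rangle_h=\kappa^{-\alpha}\langle v_h,\mathcal A_hz\rangle_h$ thus yields

$$
\big|\langle\mathbf R^0f,\mathbf Qv\rangle_h-\kappa^{-\alpha}\langle\mathbf R^0v,\mathbf Qf\rangle_h\big|\le CE_{\rm std}+o(h). \tag{5.2}
$$

For fixed $f_1,f_2\in X$ we claim that

$$
\langle\mathbf R^0f_1,\mathbf Qf_2\rangle_h=\langle f_1,f_2\rangle-(1-s)h\,\langle(\mathcal D-\tfrac d2)f_1,f_2\rangle+o(h).
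$$

For $f_1,f_2\in C_c^\infty(\Omega)$, this follows from (2.1), Taylor's formula and the midpoint rule. By (4.2), the forms $h^{-1}(\langle\mathbf R^0f_1,\mathbf Qf_2\rangle_h-\langle f_1,f_2\rangle)$ are uniformly bounded on $X\times X$. So the claim follows by density.

Now $\langle f,v\rangle$ is real, and $\kappa^{-\alpha}=1+\alpha(1-s)h+O(h^2)$. The left side of (5.2) therefore equals $(1-s)h|\mathcal B(v)|+o(h)$. This proves (i).

(ii) Let $\mathcal M(t)=\operatorname{Im}\langle w,\mathcal Dw\rangle$. Since $w\in C^1(L^2)\cap C(H_0^1)$ and $\mathcal D$ is skew-symmetric,

$$
\mathcal M'=2\operatorname{Im}\langle w_t,\mathcal Dw\rangle=\mathcal B(w)-\alpha\langle\mathcal Aw,w\rangle+2\operatorname{Re}\langle G,\mathcal Dw\rangle .
$$

By (5.1), both $\mathcal M$ and $\langle G,\mathcal Dw\rangle$ are $O(\tau^2)$. Fix a small $t_*\in(0,\mathbf t)$. By Lemma 5.1 and (5.1), on $[0,t_*]$ we have

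$$
\langle\mathcal Aw,w\rangle\ge\frac\lambda K\|\Pi w\|^2\ge c\,\tau^{1+1/\alpha}.
$$

Since $\alpha>1$, it follows that $\int_0^{t_*}\mathcal B(w)\,dt>0$ for small $\tau$. $\square$

**Remark 5.1.** Every standing wave $u=e^{-\imath\mu t}\phi$ with $\phi\in X$ satisfies the assumption of Theorem 4.1(b). Such waves exist: the lowest eigenvalue of $\mathcal A$ is simple, and the standard bifurcation theorem applies in the algebra $X$. Integration by parts gives

$$
\mathcal B(\phi)=\alpha\langle\mathcal A\phi,\phi\rangle-\frac{d\rho}2\|\phi\|_{L^4}^4 .
$$

This is positive when $\phi\ne0$ and $\|\phi\|_\infty$ is small. For these waves and $\Delta t\le h$, we thus have $E_{\rm std}\asymp h$, whereas $E_{\rm sh}=O(h^2)$.

### 5.2 The dispersive terms

We use Kwaśnicki's results [14], rescaled to $(0,1)$. The eigenvalues $\lambda_k$ of $A$ are simple, and

$$
\lambda_k=\mu_k^\alpha+O(1/k),\qquad \mu_k=k\pi-(2-\alpha)\pi/4 .
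$$

In particular, their gaps are bounded below. With suitable signs, the normalized eigenfunctions satisfy

$$
\big\|\phi_k-\sqrt2\sin\big(\mu_kx+(2-\alpha)\pi/8\big)\big\|\to0 .
$$

**Lemma 5.2.** Put $\widetilde A=A-\frac\alpha{24}h^2A^{1+2/\alpha}$ and $r_k=(A_hQ-Q\widetilde A)\phi_k$. If $\lambda\to\infty$ and $h\lambda^{1/\alpha}\to0$, then

$$
\max_{\lambda_k\le\lambda}\|(A_h+\lambda)^{-1}r_k\|_h=o(h^2\lambda^{2/\alpha}).
$$

*Proof.* By Lemma 3.2,

$$
\|(A_h+\lambda)^{-1}z\|_h\le C\min\big(\lambda^{-1}\|z\|_h,\ \lambda^{1/\alpha-1}|z|_{-1}\big).
$$

Theorem 3.1 therefore bounds the $k$th norm by $Ch^2\lambda^{2/\alpha}(\lambda_k/\lambda)^{1+1/\alpha}$. So we may assume that $k\to\infty$.

Fix $\eta>0$ and $\chi\in C_c^\infty(0,1)$ with $\|1-\chi\|\le\eta$. Write $\phi_k=\sigma+y$, where $\sigma=\sqrt2\chi\sin(\mu_kx+(2-\alpha)\pi/8)$. The Fourier transform of $\sigma$ decays rapidly away from $\pm\mu_k$. Hence $(\Lambda-\lambda_k)\sigma$ is $O(k^{\alpha-1})$ in $L^2$ and $O(k^\alpha)$ in $H^1$, with constants depending on $\chi$. Using Lemma 3.1(i), we obtain successively, for large $k$,

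$$
\|y\|\le2\eta,\qquad \|Ay\|\le C\eta k^\alpha,\qquad \|y'\|\le C\eta k,\qquad \|Ay\|_{H^1}\le C\eta k^{1+\alpha}.
$$

With $b=\frac\alpha{24}h^2\lambda_k^{1+2/\alpha}$,

$$
r_k=(A_hQy-SAy)+\lambda_k(S-Q)y+bQy+(A_h-\lambda_k+b)(Q-S)\sigma+S(\Lambda_h-\Lambda+b)\sigma .
$$

We apply $(A_h+\lambda)^{-1}$ to each term.

- By Theorem 3.1, the first three terms contribute at most $C\eta h^2\lambda^{2/\alpha}$.
- By Lemma 3.4(i), the fourth contributes $O(h^2k)$.
- We have $a_h^\alpha-|\xi|^\alpha=-\frac\alpha{24}h^2|\xi|^{\alpha+2}+O(h^4|\xi|^{\alpha+4})$. So the fifth contributes $O(h^2k+h^4k^4)$.

The last two contributions are $o(h^2\lambda^{2/\alpha})$, and $\eta$ was arbitrary. $\square$

**Theorem 5.2.** Let $u_0\in C_c^\infty(\Omega)$ satisfy (1.2), and let $u\in C([0,\mathbf t];X)$ with $\mathbf t>0$. For all sufficiently small $h$ and $\Delta t$,

$$
E_{\rm std}\asymp h+\Delta t^{\frac{2\alpha+1}{3\alpha}},\qquad E_{\rm sh}\asymp h^{\frac{2\alpha+1}{\alpha+2}}+\Delta t^{\frac{2\alpha+1}{3\alpha}} .
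$$

*Proof.* The upper bounds are Theorem 4.1(a). Consider the shifted scheme, or the standard scheme with $h\le\Delta t^\gamma$. We first prove

$$
\varepsilon:=\max_n\|u^n-\mathbf Qu(t_n)\|_h\ge c\,(h^\beta+\Delta t^\gamma). \tag{5.3}
$$

*Step 1: the frequency.* Let $t_*\in(0,\min(1,\mathbf t))$ be a small constant, to be chosen last. Below, $C$ does not depend on $t_*$, and $o(1)$ refers to $h,\Delta t\to0$ with $t_*$ fixed. Choose $\tau=1/\lambda=p\Delta t$, with $p$ an integer, such that

$$
t_*(\Delta t^2\lambda^3+h^2\lambda^{1+4\nu})\to1. \tag{5.4}
$$

This is possible because (5.4) forces $\lambda\Delta t\to0$. It also gives $h\lambda^{1/\alpha}\to0$. Up to constants depending on $t_*$, we have $\tau^\theta\asymp h^\beta+\Delta t^\gamma$. We may assume that $\varepsilon\le\tau^\theta$.

Put $w^n=u^{n+2p}-2u^{n+p}+u^n$. Then $\|w^n-\mathbf Qw(t_n)\|_h\le4\varepsilon$, and so $\|w^n\|_h\le C\tau^\theta$. Also

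$$
|u^n|^2\hat u^n=F(\mathbf Qu(t_n))+O(\varepsilon+\Delta t^\theta)
$$

in $\|\cdot\|_h$. By Lemma 4.2, $F(\mathbf Qu)$ is uniformly of class $C^\theta$ in time in this norm. Therefore

$$
\Big\|\imath\frac{w^{n+1}-w^{n-1}}{2\Delta t}-\mathcal H\hat w^n\Big\|_h\le C\tau^\theta. \tag{5.5}
$$

*Step 2: a test solution.* Let

$$
\psi=\frac{\Pi w(0)}{\|\Pi w(0)\|},\qquad \widetilde{\mathcal A}=\sum_j\widetilde A_j,\qquad \Theta=\frac{\arctan(\Delta t\widetilde{\mathcal A})}{\Delta t},\qquad \psi^n=e^{-\imath t_n\Theta}\psi .
$$

Then $\imath(\psi^{n+1}-\psi^{n-1})=2\Delta t\,\widetilde{\mathcal A}\hat\psi^n$. Define $\widetilde Z$ like $Z_\lambda$, with $\widetilde{\mathcal A}$ in place of $\mathcal A$. By (4.5), $\|\widetilde Z\Pi\|\le Ch^2\lambda^{4\nu}=o(1)$. As in (4.1), the sequence $y^n=(\mathbf Q-\widetilde Z)\psi^n$ satisfies

$$
\imath\frac{y^{n+1}-y^{n-1}}{2\Delta t}-\mathcal A_h\hat y^n=-\widetilde Z(\widetilde{\mathcal A}+\lambda)\hat\psi^n=:q^n .
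$$

We claim that $\Delta t\sum_{t_n\le1}\|q^n\|_h^2=o(1)$. Expand in the product eigenfunctions, with $k'$ indexing the variables $x_2,\dots,x_d$:

$$
(\widetilde{\mathcal A}+\lambda)\hat\psi^n=\sum_{k,k'}e^{-\imath t_n\Theta_{kk'}}b_{kk'}\,\phi_k\otimes\phi_{k'},\qquad \sum|b_{kk'}|^2\le4\lambda^2 .
$$

The part of $q^n$ coming from the direction $x_1$ has squared norm at most

$$
C\sum_{k'}\Big\|\sum_ke^{-\imath t_n\Theta_{kk'}}b_{kk'}(A_h+\lambda)^{-1}r_k\Big\|_h^2 .
$$

On the range of $\Pi$, the derivative of $\Theta_{kk'}$ with respect to $\lambda_k$ is $1+o(1)$. So for fixed $k'$ these frequencies are uniformly separated, and $|\Theta_{kk'}|\Delta t\le1$. For such frequencies $\vartheta_k$ and any vectors $z_k$, the large sieve inequality [16], applied componentwise, gives

$$
\Delta t\sum_{t_n\le1}\Big\|\sum_ke^{-\imath t_n\vartheta_k}z_k\Big\|^2\le C\sum_k\|z_k\|^2 .
$$

By Lemma 5.2 and (5.4), the direction $x_1$ thus contributes $o(h^4\lambda^{2+8\nu})=o(1)$. The other directions are identical, and the claim follows.

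For the standard scheme, replacing $\mathcal A_h$ by $\mathcal H$ adds $O(h\lambda)$ to $q^n$. This is $o(1)$, since $h\le\Delta t^\gamma$ and $\gamma>\frac23$.

*Step 3: comparison of phases.* We have

$$
\langle w^{n+1},y^{n+1}\rangle_h-\langle w^{n-1},y^{n-1}\rangle_h=\langle w^{n+1}-w^{n-1},\hat y^n\rangle_h+\langle\hat w^n,y^{n+1}-y^{n-1}\rangle_h .
$$

When the equations for $w^n$ and $y^n$ are inserted, the terms containing $\mathcal H$ cancel. Let $n$ be even with $t_n\to t_*$. Summing over odd indices and using (5.5) and Step 2, we obtain

$$
|\langle w^n,y^n\rangle_h-\langle w^0,y^0\rangle_h|\le(Ct_*+o(1))\tau^\theta. \tag{5.6}
$$

On the other hand, $h\|\nabla\psi^n\|\le Ch\lambda^{1/\alpha}=o(1)$. So (4.2) and (5.1) give, for this $n$ and for $n=0$,

$$
\langle w^n,y^n\rangle_h=\|\Pi w(0)\|\,\langle e^{-\imath t_n(\mathcal A-\Theta)}\psi,\psi\rangle+O(\varepsilon+t_n\tau^\theta)+o(\tau^\theta). \tag{5.7}
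$$

On the range of $\Pi$,

$$
\mathcal A-\Theta=\frac{\alpha h^2}{24}\sum_jA_j^{1+2/\alpha}+\frac{\Delta t^2}3\mathcal A^3(1+o(1)).
$$

Both terms are positive, so they cannot cancel. By (5.4), the spectrum of $t_n(\mathcal A-\Theta)$ on this range lies in $[c',\frac12]$, where $c'>0$ depends only on $K,d,\alpha$. Take imaginary parts in (5.6) and (5.7), and use Lemma 5.1:

$$
c_*\sin(c')\,\tau^\theta\le C\varepsilon+(Ct_*+o(1))\tau^\theta .
$$

Choosing $t_*$ small proves (5.3).

*Step 4: conclusion.* For the shifted scheme, (5.3) and (4.12) give the lower bound.

For the standard scheme with $h\le\Delta t^\gamma$, (5.3) and (4.2) give $E_{\rm std}\ge c\Delta t^\gamma-Ch$. This proves the lower bound when $h\le b\Delta t^\gamma$, for a small constant $b$. In the remaining case $h>b\Delta t^\gamma$, we have $\Delta t\le h$ for small $h$, because $\gamma<1$. Theorem 5.1 then gives $E_{\rm std}\ge ch\ge c''(h+\Delta t^\gamma)$. $\square$

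## 6 Concluding remarks

For smooth compactly supported data satisfying (1.2), the standard linearly implicit scheme for the truncated RFNSE has order exactly one in space and $(2\alpha+1)/(3\alpha)<1$ in time. The two losses have different causes. The first-order term arises because the Toeplitz matrix places the boundary $(2-\alpha)h/4$ away from its nominal position. The shifted grid corrects this without changing the linear solver. The remaining terms are phase errors of high frequencies, which the nonlocal operator generates at the boundary from the initial time onwards. For solutions that are $C^3$ in time, the shifted scheme is second order in both variables.

The results concern the truncated problem (1.1), with the linear systems solved exactly. They do not address the error of truncating $\mathbb R^d$. The lower bounds are asymptotic, and their constants have not been quantified. They are therefore compatible with second-order behavior over a finite range of meshes when the data lie far from the boundary. Quantifying that transition, and finding the corresponding shift for curved domains, remain open.

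## References

1. U. Biccari, Internal control for a non-local Schrödinger equation involving the fractional Laplace operator, *Evol. Equ. Control Theory* 11 (2022).
2. A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer, 2006.
3. P. Brenner, V. Thomée and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Math. 434, Springer, 1975.
4. C. Çelik and M. Duman, Crank–Nicolson method for the fractional diffusion equation with the Riesz fractional derivative, *J. Comput. Phys.* 231 (2012).
5. C. Chen, X. Yang and F.-Y. Zhang, Sine-transform-based fast solvers for Riesz fractional nonlinear Schrödinger equations with attractive nonlinearities, arXiv:2410.03643.
6. L. Ding and D. Wang, Unconditional optimal convergence of a relaxation Crank–Nicolson difference scheme for 2D space-fractional NLS, arXiv:2611.00571.
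7. B. Dyda, Fractional calculus for power functions and eigenvalues of the fractional Laplacian, *Fract. Calc. Appl. Anal.* 15 (2012).
8. *NIST Digital Library of Mathematical Functions*, Chapter 15.
9. E. Gobet and S. Menozzi, Stopped diffusion processes: boundary corrections and overshoot, *Stochastic Process. Appl.* 120 (2010).
10. G. Grubb, Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators, *Adv. Math.* 268 (2015).
11. Z. Hao and W. Cao, An improved algorithm based on finite difference schemes for fractional boundary value problems with nonsmooth solution, *J. Sci. Comput.* 73 (2017).
12. H. Hu, X. Jin, D. He, K. Pan and Q. Zhang, A conservative difference scheme with optimal pointwise error estimates for two-dimensional space fractional nonlinear Schrödinger equations, arXiv:1910.08311.
13. X. Huang, X.-L. Lin, M. K. Ng and H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, arXiv:2102.01371.
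14. M. Kwaśnicki, Eigenvalues of the fractional Laplace operator in the interval, *J. Funct. Anal.* 262 (2012).
15. W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.
16. H. L. Montgomery and R. C. Vaughan, The large sieve, *Mathematika* 20 (1973).
17. X. Ros-Oton and J. Serra, The Dirichlet problem for the fractional Laplacian: regularity up to the boundary, *J. Math. Pures Appl.* 101 (2014).
18. X. Ros-Oton and J. Serra, The Pohozaev identity for the fractional Laplacian, *Arch. Ration. Mech. Anal.* 213 (2014).
19. D. Wang, A. Xiao and W. Yang, A linearly implicit conservative difference scheme for the space fractional coupled nonlinear Schrödinger equations, *J. Comput. Phys.* 272 (2014).
20. P. Wang and C. Huang, An energy conservative difference scheme for the nonlinear fractional Schrödinger equations, *J. Comput. Phys.* 293 (2015).
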